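# A Short Orientability Proof for 2-Root-Connected Prize-Collecting Steiner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rooted networks in which some customers need one path to the root and others need two node-disjoint paths. Chimani, Kandyba, and Mutzel showed that an optimal network of this kind can be oriented so that the root reaches every customer, and every customer of the second type lies on a directed cycle through the root. We give a short extremal proof of this theorem, valid for every feasible network. It chooses one ordering of the nodes and examines the effect of moving a single node. It needs no decomposition into blocks or ears and no other theorem on connectivity. The same move also proves the known existence theorem for directed $st$-numberings.

## 1 Introduction

When customers are attached to a telecommunication network, some of them must stay connected even if an intermediate node fails. Chimani, Kandyba, and Mutzel [4] study this task as the *2-Root-connected Prize-Collecting Steiner Network* problem (2RPCSN).

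An instance consists of an undirected graph $G=(V,E)$, a root $r\in V$, disjoint customer sets $C_1,C_2\subseteq V\setminus\{r\}$, prizes $p:V\to\mathbb R^+$, and costs $c:E\to\mathbb R^+$. A subgraph $N=(V_N,E_N)$ containing $r$ is *feasible* if, for $k=1,2$, it joins each node of $C_k\cap V_N$ to $r$ by $k$ node-disjoint paths. The objective is to minimize $\sum_{e\in E_N}c(e)-\sum_{v\in V_N}p(v)$.

The directed cut formulation of [4] rests on that paper's Theorem 1: an optimal solution can be turned into a solution of a directed problem with the same value. In Section 2 we prove this for all feasible solutions. We list the nodes so that the paths *from* the root exist automatically. Among such lists, we take one in which the nodes having a path *back* to the root stand as far to the right as possible. Any node without such a path then turns out to be cut off from the root by a single node or edge.

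### 1.1 Basics and Related Work

Graphs are finite and simple, and paths and cycles do not repeat nodes. Two paths between $r$ and $v$ are *node-disjoint* if they are distinct and share only their ends, so that together they form a cycle. An *orientation* gives each edge one direction.

Robbins [15] proved that 2-edge-connected graphs have strongly connected orientations. Such an orientation need not provide node-disjoint paths to and from the root. The proof in [4] obtains them by adding paths to an initial cycle while maintaining fractional node labels. Chimani, Kandyba, Ljubić, and Mutzel [3] characterize 2-connected graphs by orientations and treat further network design problems.

The labeling in [4] is essentially an *$st$-numbering*, a list from $s$ to $t$ in which every other node has a neighbor on each side. Lempel, Even, and Cederbaum [10] showed that a 2-connected graph has one for each edge $\{s,t\}$. The constructions we know use one of the following:

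- ears or depth-first search [1, 5, 6, 16], with a recent version of the ear argument in [12, Claim 2.5];
- repeated removal of a node that does not disconnect the remaining graph [13];
- an equilibrium of rubber bands in general position [11].

We borrow the idea of keeping two paths disjoint by confining them to opposite sides of a node in a list. It appears in [4], and earlier in the work of Itai and Rodeh [9]. Placing a node next to one of its neighbors occurs in Tarjan's algorithm [16]. Changing the ranks of nodes that cannot reach a destination is the idea of link reversal, due to Gafni and Bertsekas [7]. Our contribution is the extremal choice and the exchange argument below, which we have not seen elsewhere.

## 2 Investigating Orientability

### 2.1 Transformation into a directed problem

The directed problem D2RPCSN of [4] offers both directions of every edge of $G$, each at the cost of that edge. A solution is a digraph $D=(V_D,A_D)$ that is made of such arcs, contains $r$, and has three properties:

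- **(D1)** No edge is used in both directions.
- **(D2)** Every $v\in C_1\cap V_D$ is reachable from $r$.
- **(D3)** Every $v\in C_2\cap V_D$ has node-disjoint directed paths $(r\to v)$ and $(v\to r)$.

Its objective value is the cost of its arcs minus the prizes of its nodes. Forgetting the directions gives a feasible solution of 2RPCSN with the same value. The theorem is the converse.

**Theorem 1.** *Every feasible solution $N$ of 2RPCSN, and in particular every optimal one, has an orientation that is feasible for D2RPCSN and has the same objective value.*

*Proof.* Any orientation of $N$ satisfies (D1) and preserves the objective value. A path from $r$, or a cycle through $r$, meets at most one component of $N-r$. We can therefore treat each component, together with $r$, separately. A component with no edge to $r$ has no customers and is oriented arbitrarily. So assume that $N-r$ is connected, and fix an edge $\{r,s\}$.

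*The list.* Call a list of all nodes of $N$ *admissible* if $s$ is first, $r$ is last, and every other node has a neighbor to its left. To obtain one, sort the nodes of $N-r$ by their distance from $s$ in $N-r$, and append $r$.

Given an admissible list, orient $\{r,s\}$ from $r$ to $s$ and all other edges from left to right. Stepping repeatedly to a left neighbor shows that $s$ reaches every node of $N-r$, so (D2) holds. Call a node *live* if it has a directed path to $r$, and *dead* otherwise; $r$ itself is live. A live customer $v$ satisfies (D3), because the inner nodes of $(r\to v)$ lie left of $v$ and those of $(v\to r)$ lie right of $v$.

**Choose an admissible list that maximizes the sum of the positions of its live nodes.**

*The move.* This list has the following property.

$(*)$ *If $w$ is dead and $u$ is a neighbor to its left, then no live node lies strictly between $u$ and $w$.*

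Otherwise, move $w$ to the place immediately after $u$. The list stays admissible, since $w$ still has $u$ to its left and no other node loses a left neighbor. Live nodes stay live, since their directed paths to $r$ avoid $w$. No live node moves left, and at least one moves right. This contradicts the choice of the list.

*The cut node.* Suppose that some $v\in C_2\cap V_N$ is dead. As $v$ lies on a cycle through $r$, the root has a neighbor other than $s$. That neighbor is live and reachable from $s$, so $s$ is live. Hence $v$ has a nearest live node $a$ on its left and a nearest live node $b$ on its right. Let $X$ be the set of nodes strictly between $a$ and $b$:

$$\cdots\quad a\quad\underbrace{\cdots\ v\ \cdots}_{X,\ \text{all dead}}\quad b\quad\cdots$$

A node of $X$ has no live neighbor to its right, or it would be live itself. By $(*)$, it has no neighbor left of $a$ and no dead neighbor right of $b$. So every edge of $N$ with exactly one end in $X$ has $a$ as its other end. Thus every path in $N$ from $v$ to $r$ contains $a$. Since $a\notin\{v,r\}$, this contradicts the feasibility of $N$. Hence all nodes of $C_2\cap V_N$ are live, and (D3) holds. $\square$

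### 2.2 Comparison of the proofs

The proof in [4] first removes attached trees and splits the rest of an optimal solution into 2-connected pieces. In each piece it finds an initial cycle, adds augmenting paths, and maintains distinct labels that increase along those paths. A further argument shows that the process cannot get stuck. A proof through $st$-numberings has similar layers: pass to the blocks containing the root, prove that each has an $st$-numbering, and orient the rest of the network separately.

The proof above saves work in two places.

1. **No auxiliary structure has to be found.** The constructions in Section 1.1 use 2-connectivity to produce an ear, a suitable lowpoint, a removable node, or a nondegenerate equilibrium. Here the starting list needs only connectivity, and the improving move needs only one edge. When no such edge exists, a cut node can be read off from the list.
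2. **Both customer types are handled together.** Every admissible list serves all $C_1$ customers, so attached trees and blocks away from the root need no treatment of their own. Neither the optimality of $N$ nor its block structure is used.

A small example shows why we add up the positions of the live nodes instead of counting them. Take the triangle $r,s,t$ together with the path $s,u,w,t$. With live nodes underlined, two moves give

$$(\underline s,\underline t,u,w,\underline r)\ \longrightarrow\ (\underline s,u,\underline t,w,\underline r)\ \longrightarrow\ (\underline s,\underline u,\underline w,\underline t,\underline r).$$

The first move creates no live node, but the sums $8,9,15$ record progress at both steps. This is what spares us from finding and inserting a whole path at once.

## 3 Additional Remarks

The proof uses maximality only to obtain $(*)$. We may therefore start from any admissible list and make moves until $(*)$ holds. For $n$ nodes the sum never exceeds $n(n+1)/2$, which bounds the number of moves, and each move can be found in linear time. This gives a polynomial algorithm, though not one that matches the linear running time of [6, 16].

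The move also works in digraphs. Plehn [14] and Cheriyan and Reif [2] established the existence of *directed $st$-numberings*. Georgiadis and Tarjan [8], who use the opposite arc direction, review these results and extend them. The argument of Section 2.1 gives a direct proof.

**Proposition 1.** *Let $H$ be a digraph with distinct nodes $s,t$. Suppose that for every node $v\notin\{s,t\}$ and every node $a\ne v$, some directed path from $v$ to $\{s,t\}$ avoids $a$. Then the nodes can be listed, with $s$ first and $t$ last, so that every other node has an out-neighbor on each side.*

*Proof.* Call a list from $s$ to $t$ admissible if every other node has an out-neighbor to its left. By the hypothesis with $a=t$, we obtain one by sorting $H-t$ by distance to $s$ and appending $t$. Call a node live if it is $s$ or has a directed path to $t$ running from left to right, and dead otherwise. Choose an admissible list that maximizes the sum of the positions of its live nodes.

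Suppose there is a dead node. Let $X$ be the rightmost maximal interval of dead nodes, and let $a$ be the node just before it. By the hypothesis, some arc $(w,u)$ has $w\in X$ and $u\notin X\cup\{a\}$. If $u$ were right of $X$, it would have a left-to-right path to $t$, and $w$ would be live. So $u$ is left of $a$.

Move $w$ to the place immediately after $u$. As before, the list stays admissible, and live nodes stay live and do not move left. The live node $a$ moves right, a contradiction. Hence all nodes are live, and each node other than $s,t$ also has an out-neighbor to its right. $\square$

Replacing each edge of a 2-connected graph by two opposite arcs recovers the $st$-numbering theorem of [10].

## References

1. U. Brandes. Eager $st$-ordering. In *Proc. 10th European Symposium on Algorithms*, pages 247–256, 2002.
2. J. Cheriyan and J. H. Reif. Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity. *Combinatorica*, 14:435–451, 1994.
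3. M. Chimani, M. Kandyba, I. Ljubić, and P. Mutzel. Orientation-based models for {0,1,2}-survivable network design: theory and practice. *Mathematical Programming*, 124:413–440, 2010.
4. M. Chimani, M. Kandyba, and P. Mutzel. A new ILP formulation for 2-root-connected prize-collecting Steiner networks. Algorithm Engineering Report TR07-1-001, University of Dortmund, 2007.
5. J. Ebert. $st$-ordering the vertices of biconnected graphs. *Computing*, 30:19–33, 1983.
6. S. Even and R. E. Tarjan. Computing an $st$-numbering. *Theoretical Computer Science*, 2:339–344, 1976.
7. E. M. Gafni and D. P. Bertsekas. Distributed algorithms for generating loop-free routes in networks with frequently changing topology. *IEEE Transactions on Communications*, 29:11–18, 1981.
8. L. Georgiadis and R. E. Tarjan. Dominator tree certification and independent spanning trees. arXiv:1210.8303.
9. A. Itai and M. Rodeh. The multi-tree approach to reliability in distributed networks. *Information and Computation*, 79:43–59, 1988.
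10. A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In P. Rosenstiehl, editor, *Theory of Graphs*, pages 215–232. Gordon and Breach, 1967.
11. N. Linial, L. Lovász, and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 8:91–102, 1988.
12. R. S. Monteiro. Independent and end-faithful spanning trees in infinite graphs. arXiv:2611.28938, 2026.
13. C. Papamanthou and I. G. Tollis. Algorithms for computing a parameterized $st$-orientation. *Theoretical Computer Science*, 408:224–240, 2008.
14. J. Plehn. *Über die Existenz und das Finden von Subgraphen*. PhD thesis, University of Bonn, 1991.
15. H. E. Robbins. A theorem on graphs, with an application to a problem of traffic control. *American Mathematical Monthly*, 46:281–283, 1939.
16. R. E. Tarjan. Two streamlined depth-first search algorithms. *Fundamenta Informaticae*, 9:85–94, 1986.
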